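# Best Cut Orderings in the Hybrid Outcome Space Algorithm Can Require $h^{\Omega(p^2)}$ Simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's hybrid algorithm for a multiple-objective linear program with $p$ criteria maintains a simplicial partition, which it refines by Ban's edge bisections against one cut after another. We ask how small the partition can be when the cuts are the $h$ facet inequalities missing from the initial simplex, and both their order and the bisected edges are chosen with full knowledge of the problem. For each fixed $p\ge84$, we construct problems with a specified initial simplex and arbitrarily large $h$ for which all choices produce $\Omega(h^{a(p)})$ simplices inside the efficiency-equivalent polyhedron, where $a(p)=p^2/3456-O(p)$. This polyhedron has a triangulation with $O(h^{\lfloor p/2\rfloor})$ simplices. The data are rational, but we do not bound their encoding length. Conversely, with high probability, a random order yields at most $h^{O(p^3\log p)}$ simplices for all choices of edges.

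**Key Words.** Multiple-objective linear programming, outcome space, simplicial partitions, edge bisection, insertion order, lower bounds.

## 1. Introduction

Consider the multiple-objective linear program

$$\text{(MOLP)}\qquad \operatorname{Vmax}\ Cx,\qquad \text{s.t. } x\in X,$$

with $p$ criteria and a nonempty polytope $X$. Benson (Ref. 1) finds its efficient extreme outcomes by enumerating the vertices of an efficiency-equivalent polytope $Y\subset\Re^p$. His hybrid algorithm encloses $Y$ in a simplex $S^\circ$ and adds cuts one at a time. After each cut, it refines a partition of $S^\circ$ by the technique of Ban (Refs. 2–3), bisecting edges at the cutting hyperplane until no simplex is crossed.

Ref. 1 proves finiteness and lists the use of this technique among the potential computational advantages of the algorithm. It leaves considerable freedom for improvement. One could look for a good order of the cuts, select the edges carefully, or discard simplices outside $Y$. This article gives a limit on what all of these measures together can achieve.

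Nast (Ref. 4) counted the simplices produced by one cutting-plane subdivision. Burton and Ozlen (Ref. 5) studied the nonefficient vertices of $Y$, and Bökler and Mutzel (Ref. 6) gave output-sensitive bounds for outcome space methods with $p$ fixed. The closest published lower bounds concern convex hull algorithms. Refs. 7–8 exhibit large triangulations, and Bremner (Ref. 9) showed that incremental methods fail to be output sensitive under every insertion order.

Let $h$ be the number of facet inequalities of $Y$ missing from $S^\circ$. For fixed $p$, every intermediate polytope has $O(h^{\lfloor p/2\rfloor})$ vertices and a triangulation of the same order of size (Ref. 10). Arguments about intermediate polytopes, or about all triangulations of $Y$, therefore cannot give a larger exponent. We know of no published estimate for Ban's partition under the best order.

We prove that the exponent for the best order is at least quadratic in $p$. As in Ref. 1, each cut is applied to the whole partition before the next one. We assume that the cuts define facets, which holds for almost every choice of the algorithm's interior point. For $r\ge2$ and $p\ge36r+12$, Theorem 4.1 gives problems and initial simplices for which every order and every choice of edges leave $\Omega(h^{3r(r-1)/8})$ simplices inside $Y$. Theorem 5.1 shows that, for any problem, most orders produce at most $h^{O(p^3\log p)}$ simplices.

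Section 2 collects the tools. Section 3 constructs a system of inequalities whose parameters can be set so as to defeat any given order. Section 4 places all parameter settings on faces of one polytope, so that the required face is available in time whatever the order. Section 5 proves the upper bound. Sections 6 and 7 discuss the scope of the results.

## 2. Theoretical Background

Let $e$ be the vector of ones, and choose $\hat y$ with $\hat y<Cx$ for all $x\in X$. In the notation of Ref. 1,

$$Y=\{y\mid \hat y\le y\le Cx\text{ for some }x\in X\},\qquad S^\circ=\{y\ge\hat y\mid\langle e,y\rangle\le\beta\},$$

where $\beta$ is the maximum of $\langle e,y\rangle$ over $Y$. Write the facet inequalities of $Y$ other than those of $S^\circ$ as $f(y)\ge0$. We call these $h$ affine functions the *cuts*. A function *crosses* a simplex when it is positive at one vertex and negative at another.

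**Definition 2.1.** Let $\sigma$ be a simplex, and let $f_1,f_2,\dots$ be a finite sequence of affine functions. A *run from $\sigma$* starts with the collection $\{\sigma\}$ and processes the functions in turn. While $f_k$ crosses a member $M$, it chooses vertices $u,w$ of $M$ with $f_k(u)>0>f_k(w)$. It replaces $M$ by the two simplices obtained by substituting the zero of $f_k$ on $[u,w]$ for $u$ or for $w$.

A bisection reduces by one the number of vertices at which $f_k\ne0$. Hence, one function splits a $p$-simplex into at most $2^p$ pieces, through at most $p$ nested bisections.

**Remark 2.1.** When the hybrid algorithm generates only facet inequalities, its partitions form a run from $S^\circ$ for some ordering of the cuts. The algorithm takes a supporting hyperplane at the boundary point of $Y$ between an infeasible vertex and an interior point $\bar p$. Subsets of the cuts determine finitely many vertices. If $\bar p$ avoids the affine hull of each such vertex and each $(p-2)$-face of $Y$, then all generated inequalities define facets.

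Our first proposition allows simplices to be counted on a face.

**Definition 2.2.** A $p$-simplex $M$ *backs* its face $\sigma$ when $y-te\in M$ for each $y$ in the relative interior of $\sigma$ and all sufficiently small $t>0$.

It suffices to check one such $y$, since the tangent cone of $M$ is the same at all of them.

**Proposition 2.1.** Suppose that $M$ backs $\sigma$. Every run from $M$ induces a run from $\sigma$, with the same sequence of functions, whose final simplices are backed by distinct final simplices of the first run.

**Proof.** Consider a bisection of $M$. If both endpoints of the edge lie in $\sigma$, bisect $\sigma$ along that edge. Near a relative interior point of either half of $\sigma$, the corresponding half of $M$ coincides with $M$, so it backs that half.

If exactly one endpoint lies in $\sigma$, pass to the half of $M$ that retains it. This half backs $\sigma$, because the other misses the relative interior of $\sigma$. If neither endpoint lies in $\sigma$, both halves have $\sigma$ as a face. Their tangent cones cover that of $M$, so we may pass to one that backs $\sigma$.

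Repeat these steps. Once a function has been processed, it crosses no backing simplex, and hence none of the faces. □

We next count the pieces produced by a cut of a special kind. Let $\Omega$ be a finite set of colors. If $\sigma$ has $n_c\ge1$ vertices of each color $c$, define

$$W_z(\sigma)=\prod_{c\in\Omega}\frac{z_c^{\,n_c-1}}{(n_c-1)!},\qquad z\in\Re^\Omega .$$

Let $A_bz$ be obtained from $z$ by replacing $z_b$ with $\sum_c z_c$. These maps are the matrices associated with Arnoux and Rauzy (Ref. 11). The following is a weighted form of the familiar lattice-path count for one cut; compare Ref. 4.

**Proposition 2.2.** Suppose that $f$ is positive at the vertices of $\sigma$ of color $b$ and negative at all others. Process $f$, giving each new vertex the color of the negative endpoint of its edge. For any choice of edges, the pieces $\sigma'$ on which $f\ge0$ contain all colors and satisfy

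$$\sum_{\sigma'}W_z(\sigma')=W_{A_bz}(\sigma).$$

**Proof.** Suppose that an intermediate simplex has $k$ positive vertices and, for $c\ne b$, has $n_c$ vertices of color $c$, of which $a_c$ are negative. Assign to it the coefficient of $\zeta^{k-1}$ in

$$\exp(z_b\zeta)\prod_{c\ne b}\ \sum_{l\ge0}\binom{a_c+l-1}{l}\frac{z_c^{\,n_c+l-1}}{(n_c+l-1)!}\,\zeta^l .$$

When $a_c=0$, the binomial coefficient is $1$ for $l=0$ and $0$ otherwise.

A bisection with negative endpoint of color $c$ changes $(k,a_c,n_c)$ into $(k,a_c-1,n_c)$ and $(k-1,a_c,n_c+1)$. Thus, no $n_c$ with $c\ne b$ decreases. By Pascal's rule, the values of the two halves sum to the value of the parent.

A final piece with $k=0$ has a negative vertex and value $0$. Every other final piece has all $a_c=0$ and value $W_z$. Initially $a_c=n_c$, and the sum for color $c$ equals $\exp(z_c\zeta)z_c^{n_c-1}/(n_c-1)!$. The initial value is therefore $W_{A_bz}(\sigma)$. □

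For the upper bound, we use the container lemma of Braverman, Kol, Moran, and Saxena (Ref. 12, Theorem 2.6).

**Theorem 2.1.** Let $\Gamma\subset\Re^d$ be finite and $0<\epsilon\le1/2$. There is a family of $(d/\epsilon)^{O(d)}$ subsets of $\Gamma$ such that the intersection of $\Gamma$ with any halfspace is contained in a member having at most $\epsilon|\Gamma|$ additional points.

Taking complements gives approximations from inside with the same bounds.

## 3. Model System

Fix integers $r,m\ge2$, and put

$$\Omega=\{iL,\ iR\mid i=1,\dots,r\},\qquad H=\{\tfrac32,\tfrac52,\dots,m-\tfrac12\},\qquad \varepsilon=\frac1{r(m+1)^2}.$$

Given $\xi\in\{1,\dots,m\}^r$, define linear forms on $\Re^\Omega$ by

$$\varphi_{i,s}(\tau)=(s-\xi_i)(s-m-1)\tau_{iL}+(s-\xi_i)s\,\tau_{iR}+\varepsilon s(s-m-1)\sum_{c\ne iL,iR}\tau_c. \tag{1}$$

The model system consists of $\tau\ge0$ and $\varphi_{i,s}(\tau)\ge0$, for $i=1,\dots,r$ and $s\in H$. It is strictly feasible. Indeed, setting $\tau^*_{iL}=\xi_i$ and $\tau^*_{iR}=m+1-\xi_i$ gives

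$$\varphi_{i,s}(\tau^*)=(m+1)\left[(s-\xi_i)^2-\varepsilon(r-1)s(m+1-s)\right]>0 \tag{2}$$

for all $s\in H\cup\{0,m+1\}$, since $(s-\xi_i)^2\ge1/4$.

Process the pairs $(i,s)$ in any order, maintaining intervals $(L_i,R_i)$ that initially equal $(0,m+1)$. Call $(i,s)$ a *record* if $L_i<s<R_i$ when its turn comes. A record with $s<\xi_i$ has color $iL$ and replaces $L_i$ by $s$. A record with $s>\xi_i$ has color $iR$ and replaces $R_i$ by $s$. Put

$$\psi_{iL}=\varphi_{i,L_i},\qquad \psi_{iR}=\varphi_{i,R_i}.$$

**Proposition 3.1.** At all times, the forms $\psi_c$ are a basis, and $\{\tau\mid\psi(\tau)\ge0\}$ is the cone defined by $\tau\ge0$ and the processed inequalities. Let $E^c$, $c\in\Omega$, be the dual basis. If the next form is a record of color $b$, it is positive at $E^b$ and negative at every other $E^c$. If it is not a record, it is positive at every $E^c$.

**Proof.** We also maintain that each $\tau_c$ is a nonnegative combination of the forms $\psi$, with a positive coefficient on $\psi_c$. Initially, $\psi_c$ is a positive multiple of $\tau_c$.

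Let $(i,s)$ be next, and abbreviate $L=L_i$, $R=R_i$, $\xi=\xi_i$. By (1) and the induction hypothesis, $\chi=-\varphi_{i,\xi}$ is a nonnegative combination of the basis, with positive coefficients for all $c\ne iL,iR$. Since (1) is quadratic in $s$, interpolation gives

$$\varphi_{i,s}=\frac{(s-\xi)(s-R)}{(\xi-L)(R-L)}\,\psi_{iL}+\frac{(s-L)(s-\xi)}{(R-L)(R-\xi)}\,\psi_{iR}+\frac{(s-L)(s-R)}{(\xi-L)(R-\xi)}\,\chi .$$

If $s\notin[L,R]$, all three multipliers are positive. Then all coefficients of $\varphi_{i,s}$ in the basis are positive, and the cone is unchanged.

If $L<s<\xi$, the last two multipliers are negative. Hence, all coefficients other than that of $\psi_{iL}$ are negative. By (2), the remaining coefficient is positive. Solving for $\psi_{iL}$ expresses it as a strictly positive combination of $\varphi_{i,s}$ and the other forms $\psi_c$. This proves all assertions for the new basis. The case $\xi<s<R$ is symmetric. □

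A record of color $b$ thus leaves the ray of $E^b$ unchanged. For $c\ne b$, it replaces the ray of $E^c$ by the ray between $E^b$ and $E^c$ on which the record vanishes.

Say that a nonzero vector $\tau\ge0$ is *$\eta$-close to color $c$* when $\tau_{c'}\le\eta\tau_c$ for all $c'\ne c$.

**Theorem 3.1.** There is $\eta\in(0,1)$, depending only on $r$ and $m$, such that every ordering of the pairs $(i,s)$ admits a choice of $\xi$ with the following property. Let $\sigma$ be a simplex with at most $p$ vertices, and let $\tau$ be an affine map from $\sigma$ to $\Re^\Omega$. Suppose that the image of each vertex is $\eta$-close to a color, and that each color occurs at least four times. Then every run from $\sigma$ with the functions $\varphi_{i,s}\circ\tau$, in the given order, ends with at least

$$m^{3r(r-1)/4}/p!$$

simplices on which all of these functions are nonnegative.

**Proof.** We first choose $\eta$. Fix $\xi$ and an ordering. Let $E^c_k$ be the dual basis after $k$ forms, and let $\varphi$ be the next form. Working backward from the end, choose open cones $\mathcal N_{c,k}\ni E^c_k$ such that:

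(i) throughout $\mathcal N_{c,k}$, the form $\varphi$ has the sign it has at $E^c_k$;

(ii) $\mathcal N_{c,k}\subseteq\mathcal N_{c,k+1}$ when this sign is positive;

(iii) if $\varphi$ is a record of color $b$, then $\varphi(u)w-\varphi(w)u\in\mathcal N_{c,k+1}$ for all $u\in\mathcal N_{b,k}$, $w\in\mathcal N_{c,k}$, and $c\ne b$.

This is possible by Proposition 3.1, continuity, and homogeneity. There are finitely many orderings and vectors $\xi$. We may therefore choose $\eta$ so that all vectors $\eta$-close to $c$ lie in $\mathcal N_{c,0}$ in every case.

Follow only the pieces on the nonnegative side of each processed function, coloring new vertices as in Proposition 2.2. By induction, vertices of color $c$ map into $\mathcal N_{c,k}$. Hence, nonrecords cross none of these pieces, and Proposition 2.2 applies at each record. Let $w=b_1b_2\cdots b_n$ be the word formed by the colors of the records, and put

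$$z(w)=A_{b_1}A_{b_2}\cdots A_{b_n}e .$$

Each final piece has $W_e\le1$, so the number of pieces is at least $W_{z(w)}(\sigma)$.

Call a set of positions in a word *alternating* when successive positions in the set carry different letters. Let $\alpha(w)$ count the alternating sets, including the empty set. Let $\alpha_c(w)$ count those whose first letter is $c$. Then

$$\alpha_b(bw)=\alpha(w)=1+\sum_c\alpha_c(w),\qquad \alpha_c(bw)=\alpha_c(w)\quad(c\ne b). \tag{3}$$

Induction on the length gives $z_c(w)\ge1+\alpha_c(w)$.

We now choose $\xi$. Let $w_i$ be the subword of $w$ in the letters $iL,iR$. For the given ordering, it depends only on $\xi_i$. It also determines $\xi_i$. The next record is the earliest element of $H$ in the current interval, its letter specifies the next interval, and the final interval contains one integer. Thus, the $m$ values of $\xi_i$ give $m$ different words.

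For a word in these two letters, consider the pair $(1+\alpha_{iL},1+\alpha_{iR})$. It is $(1,1)$ for the empty word. By (3), prefixing a letter replaces the corresponding entry by the sum of the two. This is the Stern–Brocot recursion (Ref. 13), and repeated subtraction recovers the word from the pair. Among $m$ different pairs of positive integers, some entry is at least $\sqrt m$. Choose each $\xi_i$ so that $\alpha(w_i)\ge\sqrt m$.

Renumber the indices $i$ in the order of their first records, and let $c_i$ be the color of the first record with index $i$. The position of this record, together with one alternating set from each of $w_{i+1},\dots,w_r$, forms an alternating set of $w$ with first letter $c_i$. Therefore, $z_{c_i}(w)\ge m^{(r-i)/2}$. All entries of $z(w)$ are at least $1$, and each color occurs at least four times, so

$$W_{z(w)}(\sigma)\ge\frac1{p!}\prod_{i=1}^r m^{3(r-i)/2}=\frac{m^{3r(r-1)/4}}{p!}.\qquad\square$$

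## 4. Lower Bound for All Orderings

In Theorem 3.1, the parameter $\xi$ is chosen after the ordering. We now build one polytope in which the choices of $\xi$ correspond to faces. An ordering could try to postpone the inequalities that define these faces. To prevent this, we use many copies of the model system. Every inequality of a copy also serves to define faces for other copies. The copy that begins last then finds its faces already present.

Fix $r\ge2$ and $p\ge36r+12$. Let $N$ be sufficiently large, and put $m=\lfloor N^2/(16r)\rfloor$. We work with $q=3e-y$ and divide its $p$ coordinates into three *groups*. Each group contains:

(a) for every color $c$, at least four *base coordinates* $t_{c,1},t_{c,2},\dots$, whose sum is denoted by $T_c$;

(b) two coordinates $U_\rho,V_\rho$ for every $\rho\in\Omega\cup\{1,2\}$.

This requires $12r+4$ coordinates per group. Any remaining coordinates are made base coordinates. Within a group, put $T_1=T_2=T=\sum_cT_c$.

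The *setting forms* of a group are its individual coordinates and the forms

$$V_\rho-(2l+1)U_\rho+l(l+1)T_\rho, \tag{4}$$

where $l=0,\dots,m$ for $\rho\in\Omega$, and $l=0,\dots,N$ for $\rho=1,2$. The two forms with $l=\kappa_\rho-1$ and $l=\kappa_\rho$ vanish precisely when

$$U_\rho=\kappa_\rho T_\rho,\qquad V_\rho=\kappa_\rho^2T_\rho. \tag{5}$$

Under (5), the form (4) equals $(\kappa_\rho-l)(\kappa_\rho-l-1)T_\rho$. This is nonnegative when $\kappa_\rho$ is an integer and $T_\rho\ge0$.

A *block* is a pair $(G,j)$, where $G$ is a group and $j\in\{1,\dots,N\}^2$. Two groups together have at most $p+4r(m+1)+4(N+1)\le N^2$ setting forms. Assign to each block $(G,j)$ a setting form $g_{G,j}$ of one of the other two groups, so that the blocks of $G$ use every such form.

Each block has its own parameters $D_c=D_{G,j,c}\in(0,(m+1)^{-2})$, which will be selected below. For $i=1,\dots,r$ and $s\in H$, define, in the coordinates of $G$,

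$$\begin{aligned}F_{G,j,i,s}={}&\sum_{\rho=1,2}(V_\rho-2j_\rho U_\rho+j_\rho^2T)+(s-m-1)D_{iL}(sT_{iL}-U_{iL})\\&+sD_{iR}(sT_{iR}-U_{iR})+\varepsilon s(s-m-1)\sum_{c\ne iL,iR}D_cT_c .\end{aligned}$$

Choose a rational $\delta>0$ so that all coefficients of all forms $\delta F$ have absolute value less than $1/p$. Choose a rational $\mu>0$ bounding the absolute values of the coefficients of all forms $g+\delta F$. Make both choices uniformly in the parameters $D$. The functions of block $(G,j)$ are

$$f_{G,j,i,s}=g_{G,j}+\delta F_{G,j,i,s}+2\mu(\langle e,q\rangle-1). \tag{6}$$

Set

$$Y=\{y\ge0\mid q\ge0,\ \langle e,q\rangle\ge1,\text{ and all functions (6) are nonnegative}\}.$$

For $\xi\in\{1,\dots,m\}^r$, let $\Phi(G,j,\xi)$ consist of the points at which $\langle e,q\rangle=1$, the coordinates outside $G$ vanish, the base coordinates of $G$ are nonnegative, and (5) holds in $G$ with

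$$\kappa_{iL}=\kappa_{iR}=\xi_i,\qquad(\kappa_1,\kappa_2)=j .$$

This is a simplex with one vertex for each base coordinate of $G$. On it, $0\le q\le e$ and $T>0$. Substitution gives three further properties on $\Phi(G,j,\xi)$.

**(P1)** Each function in a block of another group equals zero or a setting form of $G$. It is therefore nonnegative.

**(P2)** Each function in a block $(G,j')$ with $j'\ne j$ is positive. The first sum in $F$ equals $\|j-j'\|^2T\ge T$, and the rest has absolute value less than $T$, by the bound on $D$.

**(P3)** The functions in block $(G,j)$ equal $\delta\varphi_{i,s}(\tau)$, where $\tau_c=D_{G,j,c}T_c$. Every nonzero $\tau\ge0$ is attained up to a positive factor.

**Proposition 4.1.** Let $C$ be the identity, $X=\{x\in Y\mid x\ge e\}$, and $\hat y=0$. Then $Y$ is the efficiency-equivalent polytope of this problem, and

$$S^\circ=\{y\ge0\mid\langle e,y\rangle\le3p-1\}.$$

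The cuts are exactly the functions (6) and the $p$ coordinates of $q$. In particular,

$$h=3N^2r(m-1)+p\le N^4 .$$

**Proof.** Every coefficient of $q$ in (6) lies in $[\mu,3\mu]$. Thus, $Y$ is closed downward in the nonnegative orthant. Also, all functions (6) are nonnegative when $q\ge0$ and $\langle e,q\rangle\ge2$.

Given $y\in Y$, take its componentwise maximum with $e$. This either leaves $y$ unchanged or makes a coordinate of $q$ equal to $2$. In both cases, the resulting point belongs to $X$. This proves the first assertion. By (2) and (P1)–(P3), each $\Phi(G,j,\xi)$ meets $Y$. Hence, $\beta=3p-1$.

Since $Y$ is full dimensional, it remains to show that each proposed cut is irredundant. For $f_{G,j,i,s}$, choose $\xi_i=s+1/2$ and put $(i,s)$ last in the model system. It is then a record. By Proposition 3.1 and (P1)–(P3), some point of $\Phi(G,j,\xi)$ violates this inequality and no other. Finally, the point with $q_l=-1$ and all other coordinates of $q$ equal to $2$ violates only $q_l\ge0$. □

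Slack variables put $X$ into the standard form used in Ref. 1.

Before a block begins, its faces may already have been subdivided in many ways. We choose the parameters so that all vertices on these faces are nevertheless close to colors.

**Proposition 4.2.** For every $\theta\in(0,1)$, the parameters $D$ can be chosen rational, and within their stated range, with the following property. Fix any block $(G,j)$ and any run from $S^\circ$ using distinct cuts outside this block. At every vertex of the run that lies in some $\Phi(G,j,\xi)$, the vector $\tau$ of (P3) is $\theta$-close to a color.

**Proof.** Regard all parameters as indeterminates, and use homogeneous coordinates. Fix a block. Start with the vertices of $S^\circ$, which do not depend on the parameters. Repeat $ph$ times the operation of adjoining all vectors

$$f(u)w-f(w)u,$$

where $u,w$ are already present and $f$ is a cut outside the block. We obtain finitely many vectors whose entries are polynomials in the parameters of the other blocks. For any parameter values, every vertex of a run of the stated kind is represented by one of these vectors. For each vector, let $P_c$ be the polynomial obtained by applying the homogenized function $T_c$ of $G$.

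Give each parameter of each block the value $\omega^a$, with its own exponent $a>0$, where all of these exponents are linearly independent over the rationals. As $\omega\downarrow0$, a nonzero $P_c$ is asymptotic to a nonzero constant times a power of $\omega$. That power is an integer combination of the exponents of the other blocks. Therefore, for $c\ne c'$ and nonzero polynomials $P_c,P_{c'}$, the ratio

$$|D_{G,j,c}P_c|\,/\,|D_{G,j,c'}P_{c'}|$$

tends to zero or infinity.

For small $\omega$, these finitely many ratios, over all blocks, lie outside $[\theta,1/\theta]$, and all parameters lie in their range. These conditions persist at nearby rational values. At a vertex in $\Phi(G,j,\xi)$, every entry of $\tau$ other than a largest one is then at most $\theta$ times the largest. □

**Theorem 4.1.** Let $r\ge2$ and $p\ge36r+12$. There is $\gamma>0$, depending only on $p$ and $r$, such that the following holds for arbitrarily large $h$. Some problem (MOLP) with $p$ criteria, rational data, and $\hat y=0$ has $h$ cuts, and every run from $S^\circ$, for every ordering of the cuts, ends with at least

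$$\gamma\,h^{3r(r-1)/8}$$

simplices contained in $Y$.

**Proof.** Use the problem of Proposition 4.1. Select its parameters by Proposition 4.2, with

$$\theta=\min\{\eta,\ 2^{-ph}/(4rp)\},$$

where $\eta$ comes from Theorem 3.1.

Consider any ordering and any run. Let $(G,j)$ be the block whose first cut comes last. Choose $\xi$ by Theorem 3.1 for the order within this block, and put $\Phi=\Phi(G,j,\xi)$. Pause the run just before the first cut of $(G,j)$. Every other block now has a processed cut. Let $S$ be the subset of $S^\circ$ on which all processed cuts are nonnegative.

First, we show that $\Phi$ is a face of $S$. By (P1) and (P2), $\Phi\subseteq S$. Let $G',G''$ be the other groups. For each coordinate of $G'$, select a processed cut from a block of $G''$ whose setting form is that coordinate. Do the same with $G'$ and $G''$ interchanged.

On the hyperplane $\langle e,q\rangle=1$, the selected cuts are linear forms in the coordinates of $G'\cup G''$. Their matrix differs from the identity by entries of absolute value less than $1/p$, so it is nonsingular. Their common zeros on the hyperplane are thus exactly the points at which all coordinates outside $G$ vanish.

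At such points, a cut from a block of $G'$ equals its setting form. For every $\rho$, select two more processed cuts, whose setting forms are the forms (4) of $G$ with $l=\kappa_\rho-1,\kappa_\rho$. Consider the face of $S$ on which all selected cuts vanish and $\langle e,q\rangle=1$. It contains $\Phi$ and satisfies all equations defining $\Phi$. The base coordinates of $G$ are nonnegative on it, because they too are setting forms of processed cuts. Hence, this face equals $\Phi$.

Second, we find a suitable simplex in $\Phi$. Every cut increases strictly in the direction $-e$ of outcome space. For $y\in\Phi$, it follows that $y-te\in\operatorname{int}S$ for small $t>0$. Some simplex $M$ of the current partition contains $y-te$ for all sufficiently small $t\ge0$. No processed cut crosses $M$, so $M\subseteq S$, and $M\cap\Phi$ is a face of $M$. Consequently, apart from a set of relative measure zero, $\Phi$ is covered by at most $2^{ph}$ simplices of dimension $\dim\Phi$, each backed by a member of the partition.

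Map $\Phi$ projectively onto the standard simplex by normalizing the numbers $D_{G,j,c}t_{c,l}$ to have sum $1$. One of the backed simplices, say $\sigma$, has an image of relative volume at least $2^{-ph}$. The matrix whose columns are the images of its vertices therefore has determinant at least $2^{-ph}$ in absolute value.

By Proposition 4.2, each column has a color, and its entries in rows of other colors sum to at most $2r\theta$. Replace those entries by zero. Multilinearity and Hadamard's inequality show that the determinant changes by at most $2rp\theta<2^{-ph}$. The resulting matrix is nonsingular, so each color has as many columns as rows. Thus, each color occurs at least four times among the vertices of $\sigma$.

Finally, resume the run. By Proposition 2.1, it induces a run from $\sigma$. Cuts outside $(G,j)$ are nonnegative on $\Phi$ and cause no bisections in the induced run. By (P3) and Theorem 3.1, at least $m^{3r(r-1)/4}/p!$ of its final simplices lie in $Y$.

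These are backed by distinct final $p$-simplices. Each backing simplex contains an interior point of $Y$ and is crossed by no cut, so it lies in $Y$. The theorem follows because $m\ge N^2/(32r)\ge\sqrt h/(32r)$ and $h\to\infty$ as $N\to\infty$. □

## 5. Upper Bound for Random Orderings

A suitable ordering does keep the exponent polynomial in $p$. The proof adapts the random-sampling idea of Clarkson and Meiser (Refs. 10 and 14). Here, one ordering must serve all simplices and all choices of edges, and Theorem 2.1 supplies this uniformity.

**Theorem 5.1.** There is an absolute constant $C_0$ with the following property. Let $p\ge2$, and order $h\ge2$ distinct affine functions on $\Re^p$ uniformly at random. With probability at least $1-1/h$, every run from a $p$-simplex ends with at most $h^{C_0p^3\log p}$ simplices.

**Proof.** Identify the functions with points of $\Re^{p+1}$. Let $\operatorname{cr}(M)$ be the set of functions that cross $M$. For a subset $\Gamma$ of the functions,

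$$\operatorname{cr}(M)\cap\Gamma=\Big(\bigcup_u\{f\in\Gamma\mid f(u)>0\}\Big)\cap\Big(\bigcup_u\{f\in\Gamma\mid f(u)<0\}\Big),$$

where $u$ ranges over the vertices of $M$. Approximate these $2(p+1)$ sets from inside and outside by Theorem 2.1, with $\epsilon=1/(16(p+1))$. We obtain a list of pairs $(B^-,B^+)$ of subsets of $\Gamma$ such that each $M$ has a pair with

$$B^-\subseteq\operatorname{cr}(M)\cap\Gamma\subseteq B^+,\qquad|B^+\setminus B^-|\le|\Gamma|/4. \tag{7}$$

Fix such a list for every $\Gamma$. Allowing repetitions, all lists have a common length $K$, where $\log K=O(p^2\log p)$.

Put $n=\lfloor\log_2h\rfloor+1$. Each sequence $\nu\in\{1,\dots,K\}^n$ defines $n$ consecutive rounds, as follows. Let $\Gamma_1$ contain all functions. Round $k$ continues through the ordering until every $B^-$ in the list for $\Gamma_k$ with $|B^-|\ge|\Gamma_k|/4$ contains a processed function. If $\Gamma_k$ is empty, so is the round. Let $Z_k$ count the members of $\Gamma_k$ processed in the round. Let $\Gamma_{k+1}$ consist of the unprocessed members of $B^+$ in pair $\nu_k$ of the list.

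Conditional on the earlier rounds, the members of $\Gamma_k$ arrive in uniformly random order. Thus, conditionally, for integers $t\ge0$,

$$\Pr(Z_k>t)\le K(3/4)^t,\qquad \mathrm E\,(5/4)^{Z_k}\le1+4K\le5K .$$

By Markov's inequality and a union bound, the probability that $\sum_kZ_k>\Lambda$ for some $\nu$ is at most $(5K^2)^n(4/5)^\Lambda$. This is at most $1/h$ for a suitable $\Lambda=O(p^2\log p\log h)$. Suppose that no $\nu$ has this property.

Fix a run and a final simplex. We choose $\nu$ inductively so that $\Gamma_k$ contains all functions crossing the ancestor of this simplex at the start of round $k$. Let $M$ be its ancestor at the end of that round. Then $\operatorname{cr}(M)\subseteq\Gamma_k$, and $\operatorname{cr}(M)$ contains no processed function. Choose $\nu_k$ to satisfy (7). If $\Gamma_k$ is nonempty, the stopping rule gives $|B^-|<|\Gamma_k|/4$. Hence, $|\Gamma_{k+1}|<|\Gamma_k|/2$, and $\Gamma_{n+1}$ is empty.

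At most $\Lambda$ functions therefore split an ancestor of the final simplex. Each split produces at most $2^p$ pieces, so the run has at most $2^{p\Lambda}$ final simplices. □

## 6. Consequences and Limitations

(a) Theorem 4.1 applies to every rule for ordering the cuts and choosing the edges, including rules that know $Y$ in advance. It also applies if the partition is rebuilt from $S^\circ$ in a new order at each iteration, since the last rebuilding is a run.

(b) Discarding simplices whose interiors miss $Y$ does not avoid the bound. A computation that discards them can be completed to a run, and no discarded simplex is an ancestor of one counted in Theorem 4.1.

(c) For fixed $p$, testing all $p$-element subsets of the facet inequalities finds the vertices of $Y$ in $O(h^{p+1})$ arithmetic operations. For sufficiently large $p$, Ban's partition under the best ordering thus has a larger worst-case exponent than complete enumeration. Our constants are not optimized, and this comparison takes effect only when $p$ is in the thousands.

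(d) The lower bound is measured in the number of cuts. Proposition 4.2 gives no polynomial bound on the encoding length, and the examples are not claimed to be nondegenerate. The initial simplex is the one determined by $\hat y=0$.

(e) The lower bound does not cover methods that use auxiliary cuts, bisect away from the cutting hyperplanes, or use different cut orders in different simplices.

## 7. Conclusions

For the hybrid algorithm with facet cuts, the worst-case exponent of the partition size, minimized over cut orders and edge choices, lies between $p^2/3456-O(p)$ and $O(p^3\log p)$. The lower estimate follows from Theorem 4.1 with $r=\lfloor(p-12)/36\rfloor$, and the upper estimate is Theorem 5.1. We have not closed the gap between them. The lower estimate shows that reordering, edge selection, and discarding cannot bring the exponent down to one that is linear in $p$, as it is for the vertices of $Y$ and for its smallest triangulations.
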